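# Dynamic Group Sparsity with Heavy-Tailed Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal of length $n$ is dynamic group sparse if its $k$ nonzero coefficients form $q$ connected groups of unknown shape and position. Huang, Huang and Metaxas showed that, on a $d$-dimensional grid, a subgaussian matrix with $O(k+q\log(n/q))$ rows is a restricted isometry on such signals. This paper removes the subgaussian hypothesis. For every standardized i.i.d. entry distribution with a bounded moment of order $p>\max\{4,2d\}$, we determine the expected restricted isometry constant up to constant factors. The formula holds for all $q\ge2$ and all row counts between $k+q\log(en/q)$ and $n$. It shows that heavy tails raise the cost of locating the groups but leave the term $k$ unchanged. For tails $u^{-\nu}$ with $\nu>\max\{4,2d\}$, the number of rows needed has order $k+q(n/q)^{2/\nu}+n^{2/(\nu-2)}$. For $d\ge2$, the moment threshold $2d$ cannot be lowered.

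## 1. Introduction

In compressive sensing, a signal $x\in\mathbb R^n$ is estimated from $m\le n$ linear measurements

$$y=\Phi x+\eta, \tag{1}$$

where $\eta$ is noise. Most guarantees for greedy recovery rest on the restricted isometry property (RIP), which asks that $\Phi$ nearly preserve the length of every admissible signal. For $k$-sparse signals, a subgaussian matrix has this property with $O(k\log(en/k))$ rows [10].

Fewer rows suffice when the nonzero coefficients cluster. Huang, Huang and Metaxas [14] obtained the bound $O(k+q\log(n/q))$ for $q$ connected groups on a grid, using a theorem of Blumensath and Davies [5]. Related bounds appear in [3, 7, 15]. Hegde, Indyk and Schmidt [13] extended them to weighted graphs and gave nearly linear time projection algorithms. Lower bounds are studied in [4]. Other work replaces the dense matrix by a sparse one and changes the norm [16], or uses fast orthogonal transforms [8].

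The Euclidean bounds for clustered signals assume subgaussian measurements. The sharpest general dependence on the subgaussian constant $K$ that we know is due to Jeong, Li, Plan and Yilmaz [17]. It multiplies the whole measurement count by $K^2\log K$.

Heavier tails have mainly been studied without clustering. For tails $\exp(-u^\gamma)$ with $0<\gamma\le2$, the RIP takes order $k\log^{2/\gamma}(en/k)$ rows [2, 12]. With $p>4$ moments and concentrated column norms, Guédon, Litvak, Pajor and Tomczak-Jaegermann [12] need about $k(n/k)^{(4+\varepsilon)/p}$ rows. Tikhomirov's estimates for sparse quadratic forms [24] reach the exponent $2/p$ with logarithmic losses. These results allow dependence within a column, but in each of them the penalty multiplies $k$. Chevet-type inequalities [1, 20] bound operator norms over arbitrary sets for tails between exponential and Gaussian. Small-ball methods [21] prove recovery under weak moments without giving the upper half of the RIP.

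In this paper we find the exact order of the restricted isometry constant $\delta$ for clustered signals. Let $\sqrt m\,\Phi$ have i.i.d. entries with mean zero, variance one and a bounded moment of order $p>\max\{4,2d\}$. Put $h=q\log(en/q)$. For $q\ge2$ and $k+h\le m\le n$, we prove

$$\mathbb E\,\delta\asymp\sqrt{\frac{k+h}{m}}+\frac{\kappa^2h+W}{m}. \tag{2}$$

Here $\kappa$ is the subgaussian constant of an entry, measured only down to tail probability $q/n$. The quantity $W$ is the expected maximum, over the rows of $\sqrt m\,\Phi$, of the sum of the $q$ largest squared entries. Neither depends on $k$. The measurement bound of [14] therefore persists under heavy tails whenever the groups are large enough, and (2) says how large they must be. To our knowledge, the two-sided formula for general distributions is new even for ordinary sparsity, where $q=k$.

Section 2 reviews the definitions and known tools. Section 3 proves the main results. Section 4 evaluates them for particular distributions and examines the moment condition. Section 5 concludes.

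## 2. Theory Review

Throughout, $G$ is a connected graph on $[n]$ whose balls of radius $r$ have at most $(2r+1)^d$ vertices, where $d\ge1$. Rectangular grids in $\mathbb Z^d$ are the main example. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The norm $\|X\|_{\psi_2}$ is the least $K$ with $\mathbb E e^{X^2/K^2}\le2$. For $1\le q\le k\le n$ we write

$$h=q\log(en/q),\qquad H=k+h.$$

Note that $h\ge\log(en)$.

**Definition ($G_{k,q}$-sparse data).** *Let $\mathcal M$ consist of all subsets of those vertex sets that have at most $k$ elements and induce at most $q$ connected components. A vector is $G_{k,q}$-sparse if its support lies in $\mathcal M$.*

In particular, $\mathcal M$ contains every set of at most $q$ vertices.

**Definition (RIP constant).** *The constant $\delta=\delta_{k,q}(\Phi)$ is the least number such that every $G_{k,q}$-sparse $x$ satisfies*

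$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2 .$$

The result to be improved is the following.

**Lemma 1** ([14, Lemma 2]). *Fix the grid dimension, the subgaussian constant, $\varepsilon\in(0,1)$ and a failure probability. Then a normalized subgaussian matrix with $m=O(H)$ rows has $\delta\le\varepsilon$, except with that probability.*

For $q\ge2$, no matrix improves on the order $H$. Indeed, $\delta\le1/2$ forces $m\ge k$ by rank, and it forces $m\ge ch$ by the lower bound for $q$-sparse vectors [10, Chapter 10]. The question is which matrices attain this order.

We use one theorem on random matrices.

**Lemma 2** (Seginer [23]). *If $B$ has i.i.d. centered entries, then for an absolute constant $C$,*

$$\mathbb E\|B\|^2\le C\Big(\mathbb E\max_i\sum_jb_{ij}^2+\mathbb E\max_j\sum_ib_{ij}^2\Big).$$

We also use the following standard facts; see [25] for background.

- **Nets.** The unit sphere of $\mathbb R^t$ has a $1/4$-net of size at most $9^t$. The supremum of the absolute value of a linear, bilinear or quadratic form on unit vectors is at most twice its maximum on such nets.
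- **Subgaussian sums.** A linear combination of independent centered variables of $\psi_2$ norm at most $K$, with a unit vector of coefficients, has $\psi_2$ norm at most $CK$.
- **Bernstein's inequality.** A sum of independent centered variables bounded by $M$, with total variance $\sigma^2$, has absolute value at most $C(\sigma\sqrt z+Mz)$ with probability at least $1-2e^{-z}$.
- **Symmetrization.** Multiplying independent centered summands by independent random signs changes the $L^1$ or $L^2$ norm of any seminorm of their sum by a factor of at most 2.
- **Binomial bounds.** A sum of independent indicators with mean at most $w$ reaches $r$ with probability at most $(ew/r)^r$. Also $\mathbb P\{\mathrm{Bin}(n,q/n)\ge q\}\ge1/2$ [18].
- **Maxima of sign sums.** If $R_1,\dots,R_N$ are independent sums of $m$ random signs, then $\mathbb E\max_j|R_j|\ge c\sqrt{m\min\{m,\log(eN)\}}$.

## 3. Dynamic Group Sparsity with Heavy Tails

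A union bound over whole supports needs failure probabilities exponentially small in $k$, which heavy-tailed entries do not provide. Large entries, however, occupy only a small part of any one support. We therefore begin by counting the small subsets of supports.

### 3.1. Dynamic Group Sparse Supports

The next count is of the kind used for greedy lattice animals [9, 22]. Counting the members of a model size by size is also the approach of [16].

**Lemma 3.** *For $1\le t\le k$, the family $\mathcal M$ has at most $e^h(70k/t)^{dt}$ members of size $t$.*

**Proof.** Let $|T|=t$ and $T\subseteq S$, where $S$ has at most $k$ vertices and at most $q$ components. In each component that meets $T$, call the smallest element of $T$ its root. Walk around a spanning tree of the component from that root, and list the elements of $T$ in order of first visit. Concatenate the lists in increasing order of their roots to get $v_1,\dots,v_t$.

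Put $\ell_i=0$ if $v_i$ is a root, and $\ell_i=\mathrm{dist}(v_{i-1},v_i)$ otherwise. The walks have total length at most $2k$. Hence the integers $j_i=\lceil\ell_it/k\rceil$ have sum at most $3t$, and they vanish exactly at the roots.

There are at most $(en/q)^q=e^h$ sets of roots, and at most $\binom{4t}{t}\le10^t$ vectors $(j_i)$. Given these, each remaining $v_i$ lies within distance $j_ik/t$ of $v_{i-1}$. By the arithmetic-geometric mean inequality, the number of choices is at most

$$\prod_{i=1}^t(1+2j_ik/t)^d\le(1+6k/t)^{dt}\le(7k/t)^{dt}.$$

Multiplying the three counts proves the lemma. ∎

Summing over $t$ gives $\log|\mathcal M|\le h+Cdk$, which is the count behind Lemma 1. We will also need the exponent $d$ on $k/t$, since it determines how many moments are required.

### 3.2. Norms of Submatrices

**Definition (thin family).** *A family of sets is $(L,\lambda,D)$-thin if it is closed under taking subsets, its members have size at most $L$, and it has at most $e^\lambda(eL/t)^{Dt}$ members of each size $1\le t\le L$.*

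A direct net argument bounds all submatrices indexed by thin families by $CK(\sqrt L+\sqrt\lambda)$. The main step of this paper removes $K$ from the first term. The proof uses a dyadic decomposition of unit vectors, as in Latała [19], and the separation of light and heavy terms due to Kahn and Szemerédi [11].

**Lemma 4.** *Let $D\ge1$, $p>2D$ and $K\ge1$. Let $L$ be a power of two and $\lambda\ge\log(eL)$. Suppose that $B$ has independent centered entries with $\|b_{ij}\|_{L^p}\le1$ and $\|b_{ij}\|_{\psi_2}\le K$. Let $\mathcal I$ and $\mathcal J$ be $(L,\lambda,D)$-thin families of row sets and column sets. With probability at least $1-Ce^{-\lambda}$,*

$$\max_{I\in\mathcal I,\,J\in\mathcal J}\|B_{I\times J}\|\le C\big(\sqrt L+K\sqrt\lambda\big),$$

*where $C$ depends only on $p$ and $D$.*

**Proof.** In this proof $a,t,u$ range over $1,2,4,\dots$, with $a,t\le L$. We may assume $K\ge3$ and $K^2\ge L/\lambda$, since increasing $K$ to meet these conditions changes the claimed bound by only a constant factor.

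The function $\phi(t)=t\log(eL/t)$ is increasing on $[1,L]$ and is at least $t$. Each family has at most

$$(t+1)e^{\lambda+D\phi(t)}\le e^{\lambda+(D+1)\phi(t)} \tag{3}$$

members of size at most $t$. Let $t_0\le L$ be the largest power of two with $\phi(t_0)\le\lambda$. It exists because $\phi(1)\le\lambda$. We claim that

$$\lambda<\phi(t)\le7t\log K\qquad(t>t_0). \tag{4}$$

To see the second inequality, put $z=L/t$. From $\phi(t)>\lambda\ge L/K^2$ we get $z<K^2\log(ez)\le2K^2\sqrt z$. Thus $z<4K^4$, and $\log(ez)\le7\log K$.

*Step 1: decomposition.* Let $y$ and $x$ be unit vectors supported on $I\in\mathcal I$ and $J\in\mathcal J$. Order $J$ by decreasing $|x_j|$, and let $J_t$ hold the elements with rank in $(t/2,t]$. Put $\beta_t=\sqrt t\max_{j\in J_t}|x_j|$, with $\beta_t=0$ if $J_t$ is empty. Define $I_a$ and $\alpha_a$ from $y$ in the same way.

We have $\beta_1,\beta_2\le1$, and $\beta_t^2\le4\|x_{J_{t/2}}\|^2$ for $t\ge4$. The same holds for $y$. Therefore

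$$\sum_a\alpha_a^2\le6,\qquad\sum_t\beta_t^2\le6. \tag{5}$$

Split $y^TBx$ into the blocks $I_a\times J_t$. The blocks with $a,t\le t_0$ together form a submatrix with at most $t_0\le\lambda$ rows and columns. By (3), there are at most $e^{C\lambda}$ choices of such a submatrix and a pair of net points. The subgaussian bound and a union bound show that these blocks contribute at most $CK\sqrt\lambda$ for all $x,y$, except with probability $e^{-\lambda}$.

We now treat the blocks with $t>t_0$ and $a\le t$. The remaining blocks have $a>t_0$ and $t<a$. They follow from the same argument applied to $B^T$, with the coefficient of the diagonal block set to zero.

Fix $\theta$ with $D/p<\theta<1/2$. Let $u_*\ge2$ be a constant to be chosen in Step 3, and put

$$v_t=2u_*(L/t)^\theta,\qquad\tau_{a,t}=\sqrt a\,v_t.$$

On the block $I_a\times J_t$, write $b'=b\,\mathbf 1\{|b|\le\tau_{a,t}\}$ and $b''=b-b'$. Then

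$$b=(b'-\mathbb Eb')+b''-\mathbb Eb''.$$

Since $|\mathbb Eb''|\le\tau_{a,t}^{1-p}\le a^{(1-p)/2}$, the last term contributes at most

$$\sum_{a,t}\alpha_a\beta_t\sqrt{at}\;a^{(1-p)/2}\le6\sum_t\sqrt t\sum_aa^{1-p/2}\le C\sqrt L .$$

*Step 2: the light entries.* Fix $t>t_0$. For fixed sets $(I_a)_{a\le t}$ and $J_t$, the contribution of $b'-\mathbb Eb'$ is bilinear in $y$ and $x$. On the boxes $|y_i|\le\alpha_a/\sqrt a$ and $|x_j|\le\beta_t/\sqrt t$, its absolute value is largest at a pair of vertices. It is therefore at most $\beta_t|Y|$ for some signs $\sigma_i,\sigma'_j$, where

$$Y=\sum_{a\le t}\frac{\alpha_a}{\sqrt{at}}\sum_{i\in I_a,\,j\in J_t}\sigma_i\sigma'_j\,(b'_{ij}-\mathbb Eb'_{ij}).$$

This is linear in $(\alpha_a)_{a\le t}$, a vector with at most $t$ coordinates. By (5), at the cost of a constant factor we may take that vector from a net of the unit sphere.

The sets $\bigcup_{a\le t}I_a$ and $J_t$ belong to the two families and have size at most $t$. The union can be divided into its rank classes in at most $2^t2^{t/2}\cdots\le4^t$ ways. There are at most $4^t$ choices of signs and $9^t$ net points. By (3) and (4), there are at most $e^{C\phi(t)}$ choices in total.

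For each choice, $Y$ is a sum of independent centered terms bounded by $2v_t/\sqrt t$, with total variance at most 1. Bernstein's inequality gives

$$|Y|\le C\Big(\sqrt{\phi(t)}+\frac{v_t\phi(t)}{\sqrt t}\Big)\le C\sqrt L\,(t/L)^{1/2-\theta}\log(eL/t)$$

for all choices, except with probability $e^{-2\phi(t)}\le e^{-\lambda-t}$. Now sum over $t$, using $\theta<1/2$. The light entries contribute at most $C\sqrt L$, except with probability $e^{-\lambda}$.

*Step 3: counting the heavy entries.* Put $g(u)=\log u+u^2/K^2$. Let $E(I,J,u)$ be the number of entries in $I\times J$ with $|b_{ij}|>u$. We claim that, except with probability $Ce^{-\lambda}$,

$$E(I,J,u)\le L\,(au^{-p})^{1/(p\theta)}+C_0\,\frac{\lambda+\phi(a)}{g(u)} \tag{6}$$

for all $a$, all $u\ge\max\{u_*,\sqrt a\}$, all $I\in\mathcal I$ with $|I|\le a$, and all $J\in\mathcal J$.

Fix $a$ and $u$. Each entry exceeds $u$ in absolute value with probability at most

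$$\rho=\min\{u^{-p},2e^{-u^2/K^2}\}\le2e^{-g(u)/2}.$$

Let $r\ge1$ be the least integer exceeding the right side of (6). If (6) fails, then $r$ such entries lie in $I\times J'$ for some $J'\in\mathcal J$ with $1\le|J'|\le r$.

The number of possible sets $J'$ is at most $re^\lambda(e\max\{1,L/r\})^{Dr}$. Each rectangle has at most $ar$ entries, so it contains $r$ large ones with probability at most $(ea\rho)^r$. By (3), the failure probability is at most

$$e^{2\lambda+(D+1)\phi(a)}\Big[e^{D+2}\max\{1,L/r\}^D\,a\rho\Big]^r. \tag{7}$$

Since $a\le u^2\le\rho^{-2/p}$, we have $a\rho\le\rho^{1-2/p}\le1$. The choice of $r$ gives $\max\{1,L/r\}\le(a\rho)^{-1/(p\theta)}$. The bracket in (7) is thus at most

$$e^{D+2}\rho^{(1-2/p)(1-D/(p\theta))}.$$

The exponent of $\rho$ is positive. So for a large enough $u_*$, the bracket is at most $e^{-cg(u)}$, with $c>0$ depending only on $p$ and $D$.

We have both $rg(u)\ge C_0(\lambda+\phi(a))$ and $rg(u)\ge\log u$. For a large enough $C_0$, expression (7) is therefore at most $e^{-\lambda-a}u^{-c/2}$. Summing over $a$ and $u$ proves the claim.

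*Step 4: summing the heavy entries.* The entries $b''$ in $I_a\times J_t$ contribute at most

$$\frac{\alpha_a\beta_t}{\sqrt{at}}\sum_{u\ge\tau_{a,t}/2}2u\,E(I_a,J_t,u),$$

and (6) applies to every term of this sum.

The first term of (6) gives a geometric series in $u$. Its contribution is at most

$$\frac{C}{\sqrt{at}}\,L\,a^{1/(p\theta)}\tau_{a,t}^{1-1/\theta}\le C\sqrt L\;a^{-(p/2-1)/(p\theta)}\,(t/L)^{1/2-\theta}.$$

The sum over $a$ and $t$ is at most $C\sqrt L$.

For the second term, use $g(u)\ge\log u$ below $K\sqrt{\log K}$ and $g(u)\ge u^2/K^2$ above it. This gives $\sum_{u\ge2}u/g(u)\le CK/\sqrt{\log K}$. It remains to show that

$$\sum_{t>t_0}\sum_{a\le t}\alpha_a\beta_t\,\frac{\lambda+\phi(a)}{\sqrt{at}}\le C\sqrt{\lambda\log K}. \tag{8}$$

We may assume $t_0<L$, since otherwise the sum is empty.

For $a\le t_0$ the numerator is at most $2\lambda$, so these terms sum to at most $C\lambda/\sqrt{t_0}$. Applying (4) at $2t_0$ gives $\lambda\le14t_0\log K$, which yields the required bound.

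For $a>t_0$ the numerator is at most $2a\log(eL/a)$, and

$$\log(eL/a)\le\min\{\lambda,7\log K\}\le\sqrt{7\lambda\log K}.$$

Finally, $\sum_{a\le t}\alpha_a\beta_t\sqrt{a/t}\le C$, by (5) and Cauchy–Schwarz for each fixed ratio $t/a$. This proves (8) and the lemma. ∎

### 3.3. The Measurement Bound

From now on $\Phi=A/\sqrt m$, where $A=(\xi_{ij})$ is an $m\times n$ matrix with $m\le n$. We assume that its entries are independent and satisfy

$$\mathbb E\xi_{ij}=0,\qquad\mathbb E\xi_{ij}^2=1,\qquad\|\xi_{ij}\|_{L^p}\le\mu,\qquad p>\max\{4,2d\}. \tag{9}$$

Constants, including those implicit in $\asymp$, depend only on $d$, $p$ and $\mu$. We pass from submatrices to the RIP by a truncation argument that goes back to Bourgain [6].

**Lemma 5.** *Assume (9). Suppose $A=A'+A''$, where $A'$ has independent centered entries with $L^p$ norms at most $2\mu$ and $\psi_2$ norms at most $K$, with $K\ge1$. For every $s\ge0$, with probability at least $1-e^{-s}$,*

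$$m\delta\le C\Big(\sqrt{m(H+s)}+k+K^2(h+s)\Big)+4\|A''\|^2 .$$

**Proof.** Put $H_s=H+s$ and $\tau^2=\sqrt{m/H_s}$. Take a $1/4$-net of the unit sphere of $\mathbb R^S$ for every $S\in\mathcal M$. By Lemma 3, these nets have at most $e^{CH}$ points in total. Also $m\delta$ is at most twice the maximum of $|\|Ax\|^2-m|$ over these points.

Fix a net point $x$. The variables $Z_i=(Ax)_i$ are independent, with $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4\le3\mu^4$. Hence

$$\sum_i\mathbb E(Z_i^2-\tau^2)_+\le3\mu^4\sqrt{mH_s},\qquad\sum_i\mathbb P\{|Z_i|>\tau\}\le3\mu^4H_s .$$

Apply Bernstein's inequality to the variables $\min\{Z_i^2,\tau^2\}$, and the binomial bound to the indicators of $|Z_i|>\tau$. With probability at least $1-e^{-s}/2$, every net point satisfies

$$\Big|\sum_i\min\{Z_i^2,\tau^2\}-m\Big|\le C\sqrt{mH_s},\qquad\#\{i:|Z_i|>\tau\}\le r_0:=C_1H_s.$$

On this event,

$$m\delta\le C\sqrt{mH_s}+4\max_{|I|\le r_0,\,S\in\mathcal M}\|A'_{I\times S}\|^2+4\|A''\|^2. \tag{10}$$

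Let $L$ be the least power of two that is at least $\max\{70k,r_0,\sqrt{mr_0}\}$. Put $D=\max\{d,2\}$ and $\lambda=C_2(h+s)$. Since $L\le C(n+h+s)$ and $h\ge\log(en)$, a large $C_2$ ensures $\lambda\ge\log(eL)$.

The family $\mathcal M$ is $(L,\lambda,D)$-thin by Lemma 3. So is the family of row sets of size at most $r_0$, because for $t\le r_0$ we have $mt\le L^2$ and hence

$$\binom mt\le(em/t)^t\le(eL/t)^{2t}.$$

Apply Lemma 4 to $A'/(2\mu)$. For large $C_2$, the maximum in (10) is at most $C(L+K^2\lambda)$ with probability at least $1-e^{-s}/2$. Since $L\le C(\sqrt{mH_s}+H_s)$, the lemma follows. ∎

**Theorem 1.** *Assume (9) and $\|\xi_{ij}\|_{\psi_2}\le K$. Let $0<\varepsilon<1$ and $s\ge0$. If*

$$n\ge m\ge C\Big(\frac{k+h+s}{\varepsilon^2}+\frac{K^2(h+s)}{\varepsilon}\Big),$$

*then $\delta_{k,q}(\Phi)\le\varepsilon$ with probability at least $1-e^{-s}$.*

**Proof.** Unit variance forces $K\ge1$. Apply Lemma 5 with $A''=0$. ∎

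For fixed $K$, condition (9) holds with $\mu\le CK\sqrt p$, so Theorem 1 contains Lemma 1. The gain is that, with $\mu$ fixed, the constant $K$ no longer multiplies $k$. It may grow as large as $\sqrt{k/h}$ without changing the order of $m$. This allows us to truncate a heavy-tailed distribution at a very high level.

### 3.4. The Exact Order for General Distributions

Now let the entries be i.i.d. copies of a variable $\xi$, with no subgaussian assumption. For $0<\rho\le1$, define the quantile

$$U(\rho)=\inf\{u\ge0:\mathbb P(|\xi|>u)\le\rho\}.$$

It satisfies $\mathbb P(|\xi|>U(\rho))\le\rho\le\mathbb P(|\xi|\ge U(\rho))$. Put

$$\kappa^2=\sup_{q/n\le\rho\le1}\frac{U(\rho)^2}{\log(e/\rho)},\qquad W=\mathbb E\max_{i\le m}\max_{|T|=q}\sum_{j\in T}\xi_{ij}^2 .$$

The parameter $\kappa$ is similar in spirit to the condition in [21] that the first $\log n$ moments grow at a subgaussian rate.

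**Theorem 2 (main theorem).** *Let $A$ have i.i.d. entries satisfying (9). If $2\le q\le k$ and $H\le m\le n$, then*

$$\mathbb E\,\delta_{k,q}(\Phi)\asymp\sqrt{\frac{k+q\log(en/q)}{m}}+\frac{\kappa^2q\log(en/q)+W}{m}. \tag{11}$$

*The upper bound also holds for $q=1$.*

**Proof of the upper bound.** Put

$$\rho_0=\frac qn\,m^{-1/q},\qquad u_0=U(\rho_0),\qquad K_0^2=1+\sup_{\rho_0\le\rho\le1}\frac{U(\rho)^2}{\log(e/\rho)}.$$

Write $\xi'=\xi\,\mathbf 1\{|\xi|\le u_0\}$ and $\xi''=\xi-\xi'$. Let $A'$ and $A''$ be the corresponding matrices after centering, so that $A=A'+A''$.

We first check that $\mathbb P(|\xi'|>u)\le\rho:=e^{1-u^2/K_0^2}$ for all $u\ge0$. This is trivial if $\rho>1$. If $\rho_0\le\rho\le1$, it follows from $U(\rho)\le u$. If $\rho<\rho_0$, then $u\ge u_0$ and the probability is zero.

Thus the entries of $A'$ have $\psi_2$ norm at most $CK_0$, and their $L^p$ norm is at most $2\mu$. Integrating Lemma 5 over $s$ and using $H\le m$ gives

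$$m\,\mathbb E\delta\le C\big(\sqrt{mH}+K_0^2h\big)+4\,\mathbb E\|A''\|^2. \tag{12}$$

For $\rho_0\le\rho\le q/n$ we have $U(\rho)\le u_0$ and $h/\log(e/\rho)\le q$. Therefore

$$K_0^2h\le h+\kappa^2h+qu_0^2. \tag{13}$$

A $\mathrm{Bin}(n,\rho_0)$ variable is obtained from $\mathrm{Bin}(n,q/n)$ by keeping each success with probability $m^{-1/q}$. It is therefore at least $q$ with probability at least $1/(2m)$. So with probability at least $1-e^{-1/2}>1/3$, some row has $q$ entries of magnitude at least $u_0$. This proves

$$qu_0^2\le3W. \tag{14}$$

It remains to bound $A''$. Let $Q_i=\sum_j(\xi''_{ij})^2$. Symmetrization and Lemma 2 bound $\mathbb E\|A''\|^2$ by a constant times $\mathbb E\max_iQ_i$ plus the corresponding column term.

The column term is at most twice the row term. To see this, cut an i.i.d. sequence of $mn$ nonnegative variables into consecutive blocks of length $m$, and also into consecutive blocks of length $n$. Each short block meets at most two long ones.

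Let $N_i$ count the nonzero $\xi''_{ij}$ in row $i$. If $N_i\le6q$, then $Q_i$ is at most six times the sum of the $q$ largest squares in that row. For the other case, independence gives

$$\mathbb E\,Q_i\mathbf 1\{N_i>6q\}\le n\,\mathbb E(\xi'')^2\;\mathbb P\{\mathrm{Bin}(n-1,\rho_0)\ge6q\}\le\mathbb EQ_1\,(e/6)^{6q}m^{-6}\le\frac{\mathbb EQ_1}{2m}.$$

Hence $\mathbb E\max_iQ_i\le6W+\frac12\mathbb E\max_iQ_i$, and so $\mathbb E\|A''\|^2\le CW$. Together with (12)–(14), this proves the upper bound.

**Proof of the lower bound.** Put $\Delta=m\,\mathbb E\delta$. We have

$$m\delta=\|A^TA-mI\|_*,\qquad\text{where }\|V\|_*=\max_{S\in\mathcal M}\|V_{S\times S}\|.$$

We bound the three terms of (11) separately.

*(a) The square-root term.* For $j\ne1$, let $\Gamma_j=\sum_i\xi_{i1}\xi_{ij}$. Define the seminorm

$$N(\Gamma)=\max\{\|\Gamma_T\|:1\notin T,\ T\cup\{1\}\in\mathcal M\}.$$

The vector $\Gamma_T$ is part of a column of an admissible principal submatrix of $A^TA-mI$. Thus $m\delta\ge N(\Gamma)$.

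Condition on the first column of $A$ and symmetrize the remaining entries. Then apply Jensen's inequality to the magnitudes of all entries. This gives

$$\Delta\ge\tfrac12(\mathbb E|\xi|)^2\,\mathbb EN(R),$$

where the $R_j$ are independent sums of $m$ random signs. Hölder's inequality gives $\mathbb E|\xi|\ge\mu^{-2}$.

Taking $T\cup\{1\}$ to be a fixed connected set of size $k$ yields $\mathbb EN(R)\ge c\sqrt{mk}$. Alternatively, divide $[n]\setminus\{1\}$ into $q-1$ nonempty classes of size at least $n/(2q)$, and select the largest $|R_j|$ in each. Since $m\ge\log(en/q)$, this yields $\mathbb EN(R)\ge c\sqrt{mh}$. Hence

$$\Delta\ge c\sqrt{mH}\ge cH. \tag{15}$$

*(b) The term $W$.* Let $X_i$ be the $i$th row of $A$, written as a column vector, and let $V_i=X_iX_i^T-I$. These matrices are independent and centered. With independent random signs $\epsilon_i$, Jensen's inequality and symmetrization give

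$$\mathbb E\max_i\|V_i\|_*\le\mathbb E\Big\|\sum_i\epsilon_iV_i\Big\|_*\le2\Delta.$$

Every $q$-set $T$ lies in $\mathcal M$, so $\|V_i\|_*\ge\sum_{j\in T}\xi_{ij}^2-1$. Thus $W\le2\Delta+1\le C\Delta$, by (15).

*(c) The term $\kappa^2h$.* Fix $\rho\in[q/n,1]$ and put $u=U(\rho)$. Replacing $A$ by $-A$ if necessary, assume $\mathbb P(\xi\ge u)\ge\rho/2$. Let

$$a=\Big\lfloor\frac{\log(en/q)}{\log(e/\rho)}\Big\rfloor .$$

Then $1\le a\le h\le m$. Call a column good if its first $a$ entries are all at least $u$. Columns are good independently, each with probability at least $(\rho/e)^a\ge q/(en)$.

Let $T$ consist of the first $q$ good columns, or all of them if there are fewer. Thinning $\mathrm{Bin}(n,q/n)$ with probability $1/e$ shows that $\mathbb E|T|\ge q/(2e)$.

Let $x$ be the normalized indicator of $T$, or the first basis vector if $T$ is empty. This vector is $G_{k,q}$-sparse and depends only on the first $a$ rows. Each remaining row therefore contributes 1 to $\mathbb E\|Ax\|^2$. It follows that

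$$\Delta\ge\mathbb E\|Ax\|^2-m\ge\frac{aqu^2}{2e}-a\ge\frac{h\,U(\rho)^2}{4e\log(e/\rho)}-h.$$

Taking the supremum over $\rho$ and using (15) gives $\kappa^2h\le C\Delta$. ∎

Theorem 2 shows that, under (9), heavy tails can damage the RIP in only two ways. A single row may have $q$ large entries, or a few rows may have large entries in the same $q$ columns. Both effects are already present for $q$ isolated coefficients. Growing those coefficients into connected groups costs no more, up to constants, than it does for a Gaussian matrix.

## 4. Examples

We evaluate (11) analytically for two families of distributions, keeping $q\ge2$ and $H\le m\le n$. Constants may now depend on the tail exponent.

Put $\rho_t(z)=\frac{t}{en}m^{-1/t}e^{-z}$ for $z\ge0$. The probability that some row has $t$ entries of magnitude above $U(\rho_t(z))$ is at most $m(en\rho_t(z)/t)^t\le e^{-z}$. Summing over the order statistics gives

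$$W\le\sum_{t=1}^q\int_0^\infty U(\rho_t(z))^2e^{-z}\,dz. \tag{16}$$

In the other direction, the definitions give

$$\kappa^2h\ge q\,U(q/n)^2,\qquad W\ge\tfrac12U\big(1/(mn)\big)^2. \tag{17}$$

### 4.1. Stretched Exponential Tails

Let $\xi$ be symmetric with unit variance and $\mathbb P(|\xi|>u)=\exp(-(u/c_\gamma)^\gamma)$, where $0<\gamma\le2$. Then $U(\rho)=c_\gamma\log^{1/\gamma}(1/\rho)$, so $\kappa^2h\le Cq\log^{2/\gamma}(en/q)$.

Since $(\log m)/t\le\log(en/t)$, inequality (16) gives the same bound for $W$. With (17) and $q\le\sqrt{mH}$, we obtain

$$\mathbb E\delta\asymp\sqrt{H/m}+\frac{q\log^{2/\gamma}(en/q)}{m}.$$

For a fixed small target value of $\mathbb E\delta$, the number of rows needed has order

$$k+q\log^{2/\gamma}(en/q).$$

The bounds of [2, 12], which do not use clustering, give $k\log^{2/\gamma}(en/k)$.

### 4.2. Power-Law Tails

Let $\xi$ be symmetric with unit variance and $\mathbb P(|\xi|>u)=\min\{1,(c_\nu/u)^\nu\}$, where $\nu>\max\{4,2d\}$. Then (9) holds for some $p<\nu$. We have $U(\rho)=c_\nu\rho^{-1/\nu}$ for $\rho<1$, and $\kappa^2h\asymp q(n/q)^{2/\nu}$. By (16),

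$$W\le C\sum_{t=1}^q(n/t)^{2/\nu}m^{2/(\nu t)}.$$

The term $t=1$ is $(mn)^{2/\nu}$. The terms with $2\le t<\log m$ total at most $n^{2/\nu}m^{1/\nu}\log m\le C(mn)^{2/\nu}$. The remaining terms total at most $Cq(n/q)^{2/\nu}$. With (17), this proves

$$\mathbb E\delta\asymp\sqrt{H/m}+\frac{q(n/q)^{2/\nu}+(mn)^{2/\nu}}{m}.$$

The upper bound holds for every standardized distribution with tail $O(u^{-\nu})$. For the power law itself, the number of rows needed has order

$$k+q(n/q)^{2/\nu}+n^{2/(\nu-2)}. \tag{18}$$

Taking $q=k$ on a path gives the order $k(n/k)^{2/\nu}+n^{2/(\nu-2)}$ for ordinary sparsity and every $\nu>4$. For i.i.d. entries, this improves the exponent in [12] and has none of the logarithmic losses of [24].

The saving from clustering can now be a power of $n$. Consider an image with $k\asymp\sqrt n$ foreground pixels in a bounded number of groups, and take $\nu=6$. By (18), order $\sqrt n$ rows suffice. The same distribution needs order $n^{2/3}$ rows to be a restricted isometry on all $k$-sparse vectors.

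### 4.3. The Moment Condition

**Proposition 1.** *Let $d\ge2$ and $2<p<2d$. The upper bound in (11) cannot hold with a constant depending only on $d$, $p$ and a bound on $\mathbb E|\xi|^p$.*

**Proof.** Fix a large $u$. Let $\xi$ be symmetric, with $|\xi|=u$ with probability $u^{-p}$. Otherwise let $|\xi|$ take the value in $(0,1]$ that makes the variance one. Then $\mathbb E|\xi|^p\le2$.

Use the grid of side $k$, so that $n=k^d$, and take $q=2$ and $m=2k$. We have $\kappa^2h+W\le u^2(h+2)$ and $h=O(\log k)$. For large $k$, it follows that $H\le m\le n$ and that the right side of (11) is at most 2.

Put $\ell=\lceil u^{p/d}\rceil$. Place $N=\lfloor k/((d+1)\ell)\rfloor$ consecutive cubes of side $\ell$ along an edge of the grid. With probability at least $1/2$, a given cube contains a vertex $j$ with $|\xi_{1j}|=u$. In each such cube, join one of these vertices to the edge by a path with at most $d\ell$ vertices.

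These paths and the edge segment of length $N\ell$ form a connected set of at most $k$ vertices. Testing the first row on that set gives

$$m(1+\mathbb E\delta)\ge u^2N/2.$$

For large $k$, we get $\mathbb E\delta\ge c\,u^{2-p/d}-1$, which is unbounded as $u\to\infty$. ∎

The threshold matches the theory of greedy lattice animals [9, 22]. There, the heaviest connected $k$-set has weight $O(k)$ when the vertex weights have slightly more than $d$ moments. Here the weights are the squared entries of one row.

### 4.4. Discussion

The theorems give the same Euclidean RIP as Lemma 1, so recovery guarantees based on that property apply unchanged. For example, suppose $\delta_{2k,2q}\le1/2$ and $x$ in (1) is $G_{k,q}$-sparse. A least-squares fit $\hat x$ over the model has $\|\Phi(\hat x-x)\|\le2\|\eta\|$, and hence $\|\hat x-x\|\le2\sqrt2\,\|\eta\|$. The efficient algorithm of [13] applies when the RIP constant is small for suitable constant multiples of $k$ and $q$.

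The proofs use independence of the entries and polynomial growth of the graph. They do not settle the endpoint $p=\max\{4,2d\}$. The lower bound in Theorem 2 cannot be extended to all cases with $q=1$, since a matrix of random signs has $\delta=0$ when $k=q=1$.

## 5. Conclusions

We have determined the order of the expected restricted isometry constant on dynamic group sparse signals, for $q\ge2$, $H\le m\le n$, and all standardized i.i.d. entries with a bounded moment of order above $\max\{4,2d\}$. The subgaussian measurement bound of [14] is a special case. Under heavier tails the cost of the $k$ clustered coefficients remains linear in $k$, and the extra cost is the one already incurred by $q$ isolated coefficients. In dimension $d\ge2$, the moment threshold $2d$ cannot be lowered.

## References

[1] R. Adamczak, R. Latała, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Chevet type inequality and norms of submatrices. *Studia Mathematica*, 2012.

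[2] R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constructive Approximation*, 2011.

[3] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Transactions on Information Theory*, 2010.

[4] A. Barik and J. Honorio. Information theoretic limits for standard and one-bit compressed sensing with graph-structured sparsity. arXiv:1811.06635, 2018.

[5] T. Blumensath and M. Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Transactions on Information Theory*, 2009.

[6] J. Bourgain. Random points in isotropic convex sets. In *Convex Geometric Analysis*, MSRI Publications, 1999.

[7] V. Cevher, P. Indyk, C. Hegde, and R. Baraniuk. Recovery of clustered sparse signals from compressive measurements. In *Proceedings of SampTA*, 2009.

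[8] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.

[9] J. T. Cox, A. Gandolfi, P. Griffin, and H. Kesten. Greedy lattice animals I: Upper bounds. *Annals of Applied Probability*, 1993.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[11] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. In *Proceedings of STOC*, 1989.

[12] O. Guédon, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. *Journal of the European Mathematical Society*, 2017.

[13] C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. In *Proceedings of ICML*, 2015.

[14] J. Huang, X. Huang, and D. Metaxas. Learning with dynamic group sparsity. In *Proceedings of ICCV*, 2009.

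[15] J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *Journal of Machine Learning Research*, 2011.

[16] P. Indyk and I. Razenshteyn. On model-based RIP-1 matrices. arXiv:1304.3604, 2013.

[17] H. Jeong, X. Li, Y. Plan, and Ö. Yilmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. *Communications on Pure and Applied Mathematics*, 2022.

[18] R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[19] R. Latała. Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 2005.

[20] R. Latała and M. Strzelecka. Chevet-type inequalities for subexponential Weibull variables and estimates for norms of random matrices. *Electronic Journal of Probability*, 2024.

[21] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 2017.

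[22] J. Martin. Linear growth for greedy lattice animals. *Stochastic Processes and their Applications*, 2002.

[23] Y. Seginer. The expected norm of random matrices. *Combinatorics, Probability and Computing*, 2000.

[24] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*, 2018.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
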